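# Approximating the Subset-Sums Ratio in Randomized Time $O(n/\epsilon^{0.844})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *subset-sums ratio* problem asks for two disjoint nonempty subsets of $n$ given numbers whose sums have ratio as close to 1 as possible. The fastest approximation scheme we know of, due to Bringmann [SODA 2024], takes $O(n/\epsilon^{0.9386})$ time on sorted input with unit-cost arithmetic. In the same model we give a deterministic scheme running in $O(n/\epsilon^{0.8655})$ time and a Monte Carlo scheme running in $O(n/\epsilon^{0.844})$ time. Both scan the numbers in increasing order and stop at the first good solution, so they may assume that the numbers already passed have well-separated subset sums. This assumption bounds both lists of a meet-in-the-middle search. The randomized scheme also combines modular filtering with a three-list convolution.

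## 1 Introduction

This paper is about the running time needed to approximate the problem below.

**Subset-sums ratio problem** The input is a sorted list of $n\ge2$ positive integers $a_1\le\dots\le a_n$. A *pair* consists of two disjoint nonempty sets $X,Y\subseteq\{1,\dots,n\}$. Its *ratio* is the larger of $\sum_{i\in X}a_i$ and $\sum_{i\in Y}a_i$ divided by the smaller. The task is to find a pair of minimum ratio, and we call this minimum $\mathrm{OPT}$.

Woeginger and Yu [1] posed the problem and approximated it within a factor of 1.324. Bazgan, Santha and Tuza [2] found the first fully polynomial-time approximation scheme (FPTAS). Nanongkai [3] obtained a simpler one, running in $\mathrm{poly}(n,1/\epsilon)$ time, by fixing the largest element of each set. Melissinos and Pagourtzis [4] reached $O(n^4/\epsilon)$, and Alonistiotis et al. [5] gave other trade-offs, such as $\tilde O(n^{2.3}/\epsilon^{2.6})$. Bringmann [6] improved all of these to $O(n/\epsilon^{0.9386})$ and asked for the best possible exponent. To our knowledge his bound has not been improved.

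We lower the exponent. The schemes in [3, 4, 6] solve a separate subproblem for each choice of the largest element. We instead fix a target ratio and look at the *first* element that allows it to be reached. The smaller elements cannot reach the target on their own, so their subset sums are far apart. After scaling and rounding, we are left with the following promise problem.

**Separated signed-sum problem** We are given reals $E\ge2$, $R\in[1,E]$, $\lambda\in[1,1+1/R]$ and $E\ge b_1\ge\dots\ge b_m\ge1$. We are also given a nonempty set $J\subseteq[-3E,3E]$ of at most $H:=E/R$ consecutive integers. It is promised that

$$\Big|\sum_i\xi_ib_i\Big|\ \ge\ \frac1{2R}\max\{b_i:\xi_i\ne0\}\qquad\text{for all nonzero }\xi\in\{-1,0,1\}^m. \tag{1}$$

Let $w_i(0)=0$, $w_i(1)=\lfloor b_i\rfloor$ and $w_i(-1)=-\lfloor b_i\rfloor-\lfloor(\lambda-1)b_i\rfloor$. The task is to find $x\in\{-1,0,1\}^m$ whose *weight* $w(x)=\sum_iw_i(x_i)$ lies in $J$, if there is one.

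As in [6], arithmetic operations, including rounding, have unit cost, and unsorted input costs an additional $O(n\log n)$ time. Logarithms are to base 2.

**Theorem 1.** *Let $0<\epsilon\le1$. On sorted input and with unit-cost arithmetic, a pair of ratio at most $(1+\epsilon)\mathrm{OPT}$ can be found*

*(a) deterministically in time $n\,\epsilon^{-c_0}\log^{O(1)}(2/\epsilon)=O(n/\epsilon^{0.8655})$, where $c_0=\frac{4\log3-1}{2\log3+3}=0.86546\ldots$;*

*(b) with probability at least $2/3$ in time $n\,\epsilon^{-27/32}\log^{O(1)}(2/\epsilon)=O(n/\epsilon^{0.844})$.*

The theorem concerns the original problem. Since we rely on stopping early, we claim no such bound for the restricted version in [3], where the two largest elements are prescribed.

Section 2 solves the separated problem in time sublinear in $E$, and Section 3 derives Theorem 1. Several ingredients come from earlier work. Bringmann [6] already reduces to polylogarithmically many numbers, splits them into large and small ones, and combines meet-in-the-middle [7] with a pigeonhole argument. Our Lemma 3 is a variant of that argument. Filtering modulo a random prime is the representation technique of Howgrave-Graham and Joux [8]. Drawing the representations from the zeros of a solution is due to Mucha et al. [9]; see Allcock et al. [10] for nonzero targets. Our gain comes from three steps: bounding the signed sums of the small numbers by counting subcubes (Lemma 5), an anti-concentration bound for the large numbers (Lemma 6), and a convolution inside residue classes (Lemma 10).

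## 2 Pseudo-polynomial Time Algorithms

Let $L=\log E$. We write $f\lesssim g$ if $f\le CL^Cg$ for an absolute constant $C$.

**Theorem 2.** *The separated signed-sum problem can be solved deterministically in time $\lesssim E^{c_0}$, and with probability at least $1/2$ in time $\lesssim E^{27/32}$.*

We first prove four counting lemmas and then give the two algorithms.

By (1), the $2^m$ subset sums of the $b_i$ are at least $1/(2E)$ apart. They lie in $[0,mE]$, so $m=O(L)$. Put $b_0=E$ and $b_{m+1}=1$. Let $h$ be the number of indices $1\le i\le m$ with $b_i\ge R$. Then $b_{h+1}\le R\le b_h$, and the weights are linear beyond $h$:

$$w_i(x_i)=x_i\lfloor b_i\rfloor\qquad\text{for } i>h.$$

We write $[k]=\{1,\dots,k\}$ and $(j,k]=\{j+1,\dots,k\}$, and we apply $w$ also to vectors indexed by a subset of $[m]$. Vectors in $\{-1,0,1\}^{[k]}$ are *prefixes* of length $k$, and vectors in $\{-1,0,1\}^{(k,m]}$ are *suffixes*. Let $T_k$ be the set of weights of the suffixes on $(k,m]$. For $G\subseteq(h,m]$ and $k\ge h$, let

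$$S(G)=\{w(u):u\in\{0,1\}^G\},\qquad S_k=S((k,m]),\qquad N_k=2^k|S_k|.$$

Adding one index at a time and deleting duplicates computes $S(G)$ in time $\lesssim|S(G)|$ and $T_k$ in time $\lesssim|T_k|$. Every number in a list is stored with a witness that produces it. Finally, let $\beta=\log3$ and $\alpha=\log(5/2)$.

### 2.1 Counting lemmas

**Lemma 3.** *Let $h\le k\le m$. The number of sets $U\subseteq[k]$ for which $\sum_{i\in U}b_i$ lies in a given interval of length $b_{k+1}$ is $\lesssim R/|S_k|$. Moreover,*

$$|S_k|\le|T_k|\lesssim b_{k+1},\qquad N_k\lesssim \frac{ER}{b_{k+1}},\qquad N_h\lesssim E, \tag{2}$$

$$2^k|S_k|^2\lesssim E^2. \tag{3}$$

*Proof.* Take any $\theta$ with $b_{k+1}\le\theta\le\min\{b_k,R\}$. Suppose that $K$ sets $U\subseteq[k]$ have their sums in one interval of length $\theta$. Choosing every $(m+1)$-st element of $S_k$ gives at least $|S_k|/(m+1)$ sets $V\subseteq(k,m]$ whose rounded sums are at least $m+1$ apart. Their unrounded sums are at least $1$ apart.

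Consider the unrounded sums of all the unions $U\cup V$. They lie in an interval of length $(m+1)\theta$. Two of them with different $U$ are at least $b_k/(2R)\ge\theta/(2R)$ apart, by (1). Two with the same $U$ are at least $1\ge\theta/R$ apart. Hence

$$K\cdot\frac{|S_k|}{m+1}\le2(m+1)R+1,$$

so $K\lesssim R/|S_k|$. Covering $[0,mE]$ by intervals of length $\theta$ gives $N_k\lesssim ER/\theta$. We may always take $\theta=b_{k+1}$, and for $k=h$ we may take $\theta=R$.

Also, $S_k\subseteq T_k$, and $T_k$ consists of integers of absolute value at most $mb_{k+1}$. This completes (2). Multiplying its first two bounds gives (3). □

The next lemma counts subcubes. Bollobás and Radcliffe [11] determined the exact extremal numbers. We include a short induction, of the kind used in [12], for the form we need.

**Lemma 4.** *For $D\subseteq\{0,1\}^r$ and $\mu>0$, the sum of $\mu^{\dim C}$ over all subcubes $C\subseteq D$ is at most $|D|^{\log(2+\mu)}$.*

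*Proof.* Call the sum $f(D)$ and let $\gamma=\log(2+\mu)>1$. The case $r=0$ is trivial. Otherwise let $D_0,D_1\subseteq\{0,1\}^{r-1}$ be the two slices of $D$, and let $s\ge t$ be their sizes in some order. By induction,

$$f(D)=f(D_0)+f(D_1)+\mu f(D_0\cap D_1)\le s^\gamma+(1+\mu)t^\gamma\le(s+t)^\gamma.$$

The last step holds because $(y+1)^\gamma-y^\gamma\ge2^\gamma-1=1+\mu$ for $y\ge1$. □

For $k\ge h$, call a suffix on $(k,m]$ *canonical* if it is lexicographically smallest among the suffixes on $(k,m]$ of the same weight. (Lexicographic representatives are a known tool for sumset inequalities; see [13].) Deleting initial coordinates of a canonical suffix leaves a canonical suffix. To a suffix $x$ we associate the subcube

$$C(x)=\{u\in\{0,1\}^{(k,m]}:\ u-x\in\{0,1\}^{(k,m]}\}.$$

Thus $u_i=1$ where $x_i=1$, $u_i=0$ where $x_i=-1$, and $u_i$ is free where $x_i=0$. This is a bijection between suffixes and subcubes.

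**Lemma 5.** *Let $h\le k\le m$.*

*(a) If $x$ is a canonical suffix on $(k,m]$, the weights $w(u)$ for $u\in C(x)$ are distinct.*

*(b) $|T_k|\le|S_k|^\beta$.*

*(c) For any $y\ge 0$, a list of suffixes on $(k,m]$ containing all canonical ones with at most $y$ zeros can be computed in time $\lesssim2^y|S_k|^\alpha$.*

*Proof.* Let $D$ contain, for each element of $S_k$, the lexicographically smallest binary vector of that weight. Then $|D|=|S_k|$. We claim that $C(x)\subseteq D$ for canonical $x$. Let $u\in C(x)$ and $v=u-x$. If some binary $u'$ of the same weight preceded $u$, then $u'-v$ would be a suffix of weight $w(x)$ preceding $x$. This proves the claim and (a). Lemma 4 with $\mu=1$ now gives (b).

For (c), compute $D$ along with $S_k$, adding the indices from $m$ downwards and keeping the smallest witness for each weight. Then generate the subcubes of $D$ in order of dimension, up to dimension $y$. Each subcube of positive dimension is a union of two opposite facets, so it is found by flipping one fixed coordinate of a listed subcube and looking up the result. By Lemma 4 with $\mu=1/2$, at most $2^y|D|^\alpha$ subcubes are generated. □

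For $k\ge h$, call a prefix $x$ of length $k$ *viable* if $|w(x)-t|\le mb_{k+1}$ for some $t\in J$. The length-$k$ prefix of any solution is viable.

**Lemma 6.** *Let $h\le j\le k\le m$. The number of viable prefixes of length $k$ with exactly $y$ zeros in $(j,k]$ is*

$$\lesssim\Big(1+\frac H{b_{k+1}}\Big)\,3^j\,(5/2)^{k-j}\,2^y\,\sqrt{R/N_k}.$$

*They can be listed in time $\lesssim3^{k/2}$ plus their number.*

*Proof.* For a random variable $Z$, let $Q(Z)=\sup_t\Pr[t\le Z\le t+b_{k+1}]$. For $I\subseteq[k]$, let $Z_I=\sum_{i\in I}u_ib_i$, where the $u_i$ are independent uniform bits. Lemma 3 gives $Q(Z_{[k]})\lesssim R/N_k$.

Let $I'=[k]\setminus I$. Neither doubling a variable nor adding an independent variable increases $Q$. Also, if $Z_I$ and $Z_{I'}$ lie in given intervals of length $b_{k+1}$, then $Z_{[k]}$ lies in a given interval of twice that length. Hence

$$Q(Z_I+2Z_{I'})^2\le Q(Z_I)\,Q(Z_{I'})\le2Q(Z_{[k]})\lesssim R/N_k. \tag{4}$$

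Let $\mu_i=1/3$ for $i\le j$ and $\mu_i=1/5$ for $i>j$. Draw a random prefix $x$ with independent coordinates as follows. First choose one of the sets $\{0,1\}$, $\{-1,0\}$, $\{-1,1\}$, with probabilities $\mu_i$, $\mu_i$, $1-2\mu_i$. Then choose $x_i$ uniformly from that set. Conditioned on the chosen sets, $\sum_i x_ib_i$ is distributed as a translate of some $Z_I+2Z_{I'}$. So (4) gives $Q(\sum_i x_ib_i)\lesssim\sqrt{R/N_k}$.

We have $|w_i(x_i)-x_ib_i|\le1+H$. For all viable $x$, the sum $\sum_i x_ib_i$ therefore lies in one interval of length $\lesssim b_{k+1}+H$. Thus

$$\Pr[x\text{ is viable}]\lesssim(1+H/b_{k+1})\sqrt{R/N_k}.$$

Each prefix with $y$ zeros in $(j,k]$ has probability $3^{-j}(2/5)^{k-j}2^{-y}$, and the bound follows.

To list the prefixes, enumerate the vectors on each half of $[k]$. Group those of the second half by their number of zeros in $(j,k]$, and sort each group by weight. The valid partners of a vector on the first half form a contiguous range in one group, which binary search finds. □

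**Remark** The promise (1) enters only through the bound on $m$ and Lemma 3. That lemma ties the two sides of the search together: the more subset sums the small numbers have, the fewer prefixes are viable.

### 2.2 The deterministic algorithm

Let $c\in\{c_0,27/32\}$, $d=1-c$ and $B=E^c$. Both choices satisfy $\beta\le2c$ and $d\le5/32$. We allow both for now because the randomized algorithm starts in the same way.

**Algorithm 1** Meet in the middle

```
Compute T_m, T_{m-1}, ... and stop at the first index ℓ
    with |T_ℓ| > B, or at ℓ = 0.
if ℓ ≤ h then list all prefixes of length ℓ
else list the viable prefixes of length ℓ
for each listed prefix x do
    search T_ℓ for an element of J − w(x); if one is found, return the solution
```

The algorithm finds a solution whenever one exists. Since $|T_{k-1}|\le3|T_k|$, we have $|T_\ell|\le3B$, and the first step takes time $\lesssim B$.

If $\ell\le h$, then $3^\ell\lesssim B$, so the whole algorithm takes time $\lesssim B$. This is clear for $\ell=0$. For $0<\ell\le h$ it follows from Lemma 5(b) and (2):

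$$B<|T_\ell|\le3^{h-\ell}|S_h|^\beta=3^{-\ell}N_h^\beta\lesssim3^{-\ell}E^\beta\le3^{-\ell}B^2.$$

Now suppose that $\ell>h$, and let $h\le k\le\ell$. Then $|S_k|^\beta\ge|T_k|\ge|T_\ell|>B$. By (2) and $b_{k+1}\le R$,

$$b_{k+1}\gtrsim B,\qquad N_k\lesssim RE^d,\qquad H\lesssim E^d\lesssim b_{k+1}. \tag{5}$$

Since $3^k=N_k^\beta/|S_k|^\beta$, we also get

$$3^h\lesssim E^\beta/B\le B,\qquad 3^k\lesssim E^{\beta(1+d)-c}\le E. \tag{6}$$

For these $k$ we may therefore drop the factor $1+H/b_{k+1}$ in Lemma 6, and the overhead $3^{k/2}$ for listing is $\lesssim B$.

Apply Lemma 6 with $j=k=\ell$ and $y=0$. The number of viable prefixes is

$$\lesssim3^\ell\sqrt{R/N_\ell}=\frac{N_\ell^{\beta-1/2}R^{1/2}}{|S_\ell|^\beta}\lesssim\frac{E^{\beta+d(\beta-1/2)}}{B}.$$

The constant $c_0$ solves $\beta+(1-c)(\beta-1/2)=2c$. For $c=c_0$ the last expression thus equals $B$, which proves the deterministic part of Theorem 2.

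### 2.3 The randomized algorithm

From here on, $c=27/32$ and $d=5/32$.

**Algorithm 2** Randomized search

```
Compute ℓ and T_ℓ as in Algorithm 1. Let j = max{h, ⌈0.224 L⌉}.
if ℓ ≤ j then match all prefixes of length ℓ against T_ℓ
else run the procedures of Lemmas 8, 9 and 10 under a time limit,
    for all values of their parameters, and return any solution found
```

If $\ell\le j$, then $\ell\le h$ or $\ell\le\lceil0.224L\rceil$, and in both cases $3^\ell\lesssim B$. So assume that $j<\ell$. Then (5) and (6) hold for $j\le k\le\ell$, and $3^j\lesssim B$.

Suppose that a solution exists. Fix one, $x^*=(x^1,x^2)$, where $x^1$ has length $j$ and $x^2$ is a canonical suffix on $(j,m]$. Let $t^*=w(x^*)$, and let $z$ be the number of zeros of $x^2$. We say that $x^*$ has *few zeros* if

$$(6/5)^j\,2^z\le E^{0.237}H, \tag{7}$$

and *many zeros* otherwise. Each procedure below depends on $x^*$ only through a constant number of integers between $0$ and $m$. Algorithm 2 tries all their values, so we may treat them as known.

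For every $u\in C(x^2)$, the vector $v=u-x^2$ is binary and

$$w(x^1)-t^*+w(u)=w(v). \tag{8}$$

Conversely, suppose that $w(x)-t+w(u)=w(v)$ for some prefix $x$ of length $j$, some $t\in J$, and binary $u,v$ on $(j,m]$. Then $(x,u-v)$ is a solution, because the weights are linear beyond $h$. When $z$ is large, (8) holds in many ways, and the following standard lemma lets us search in only a few residue classes.

**Lemma 7.** *Let $M\lesssim B$ be a positive integer. Let $p$ be a uniformly random prime in $[M,2M]$, and let $r_1,r_2$ be independent uniform residues modulo $p$. Let all sets below be fixed sets of integers of absolute value $\lesssim E$.*

*(a) If $|G_1|,|G_2|\ge M$, then with probability $\gtrsim1$ each $G_i$ has an element congruent to $r_i$.*

*(b) For $r\in\{r_1,r_2,r_1+r_2\}$ and given sets $A,A'$, the elements of $A+A'$ congruent to $r$ can be listed in expected time $\lesssim|A|+|A'|+|A||A'|/M$.*

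*Proof.* (a) We may assume that $|G_i|=M$. There are $\Omega(M/L)$ primes in $[M,2M]$, and a nonzero difference of two elements has $O(L)$ prime divisors. So the expected number of ordered congruent pairs in $G_i$, including equal pairs, is $O(ML^2)$. By Markov's inequality, with probability at least $1/2$ this number is $O(ML^2)$ for both sets. The Cauchy–Schwarz inequality then shows that each $G_i$ meets $\Omega(M/L^2)$ classes. Both $r_1$ and $r_2$ hit such a class with probability $\Omega(L^{-4})$.

(b) Sort both sets by residue and join the matching classes. Since $r$ is uniform, each pair is produced with probability at most $1/M$. □

The prime $p$ can be drawn in time $\lesssim B$ using a sieve.

**Lemma 8.** *If $x^*$ has few zeros, a solution can be found in time $\lesssim B$.*

*Proof.* For $j\le k\le\ell$, let $z_k$ be the number of zeros of $x^*$ in $(k,m]$, and put $\omega_k=2^{z_k}|S_k|^\alpha$. For $k<\ell$ we have $z_k\le z_{k+1}+1$ and $|S_k|\le2|S_{k+1}|$, so $\omega_k\le5\omega_{k+1}$. Let $k$ be the largest index in $[j,\ell]$ with $\omega_k>B$, or $k=j$ if there is none.

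We first build a list containing the weight of the suffix of $x^*$ on $(k,m]$. If $k=\ell$, we use $T_\ell$. Otherwise $\omega_k\le5B$, and Lemma 5(c) gives such a list in time $\lesssim B$.

Next we list the viable prefixes of length $k$ with $z-z_k$ zeros in $(j,k]$. If $k=j$, there are at most $3^j\lesssim B$ of them. Otherwise $\omega_k>B$, and their number $K$ satisfies

$$\begin{aligned}
KB\le K\omega_k&\lesssim(6/5)^j\,2^z\,N_k^{\alpha-1/2}R^{1/2}&&\text{by Lemma 6}\\
&\lesssim E^{0.237}\,HR^\alpha\,E^{d(\alpha-1/2)}&&\text{by (5) and (7)}\\
&\le E^{0.237+\alpha+d(\alpha-1/2)}&&\text{since } HR^\alpha\le(HR)^\alpha.
\end{aligned}$$

The last exponent is below $1.6874$, while $2c=1.6875$. So $K\lesssim B$. Matching the two lists by binary search finds a solution. □

**Lemma 9.** *Suppose that $x^*$ has many zeros, and that $j=h$ or $|S_j|\le B$. Then a solution can be found with probability $\gtrsim1$ in expected time $\lesssim B$.*

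*Proof.* If $j=h$, then $|S_j|\lesssim E/2^j\le E^{0.776}$ by (2). In both cases, then, $|S_j|\lesssim B$, and we can compute $S_j$. Split $[j]$ into two halves and let

$$P_1=\{w(x')-t\},\qquad P_2=\{-w(x'')\},$$

where $t$ ranges over $J$, and $x'$ and $x''$ range over the $\{-1,0,1\}$-vectors on the first and second half. By (5) and (6), $|P_i|\lesssim H3^{j/2}\lesssim E^{d+1/2}\le B$.

Any common element of $P_1+S_j$ and $P_2+S_j$ yields a solution. By (8) and Lemma 5(a), there are at least $M:=2^z$ common elements, and $M\le|S_j|\lesssim B$. Using Lemma 7, list the elements congruent to $r_1$ in both sumsets. The two lists intersect with probability $\gtrsim1$.

Since (7) fails and $\log(6\sqrt3/5)<1.056$,

$$\frac{|P_i||S_j|}{M}\lesssim\frac{H3^{j/2}|S_j|}{2^z}\le2^{1.056j}\,|S_j|\,E^{-0.237}.$$

If $j=h$, this is at most $N_h^{1.056}E^{-0.237}\lesssim E^{0.819}\le B$. Otherwise $j=\lceil0.224L\rceil$ and $|S_j|\le B$, and the expression is $\lesssim B$ because $1.056\cdot0.224<0.237$. □

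In the remaining case $S_j$ may be too large to compute. However, Lemma 3 then confines it to a short range, which makes a convolution cheap.

**Lemma 10.** *Suppose that $x^*$ has many zeros, $j>h$ and $|S_j|>B$. Then a solution can be found with probability $\gtrsim1$ in expected time $\lesssim B$.*

*Proof.* Here $j=\lceil0.224L\rceil$. Put $M=2^{\lfloor z/2\rfloor}$. By Lemma 5(a), $M^2\le|S_j|\lesssim E$. Since (7) fails and $0.224\log(6/5)<0.059$,

$$M\gtrsim E^{0.089}H^{1/2}. \tag{9}$$

Also, by (2),

$$b_{j+1}\lesssim\frac{E^2}{2^jB}\le E^{0.93225}. \tag{10}$$

Choose $e$ such that $x^2$ has at least $\lfloor z/2\rfloor$ zeros in each of $(j,e]$ and $(e,m]$. Name these two sets $F$ and $F'$ so that $|S(F)|\le|S(F')|$. By (3),

$$|S(F)|^3\le2^{e-j}|S_e|^2\lesssim E^2/2^j,\qquad\text{so}\qquad|S(F)|\lesssim E^{0.592}. \tag{11}$$

Let $P$ be the set of numbers $w(x)-t$, where $x$ is a viable prefix of length $j$ and $t\in J$. Lemma 6 with $k=j$, together with $N_j>2^jB$, gives

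$$|P|\lesssim H3^j\sqrt{\frac R{2^jB}}=H^{1/2}\,2^{(\beta-1/2)j}E^{d/2}\lesssim H^{1/2}E^{0.322}. \tag{12}$$

The same bound holds for the number of pairs $(x,t)$, so both $P$ and $S(F)$ can be computed in time $\lesssim B$.

Draw $p,r_1,r_2$ as in Lemma 7, and define, with congruences modulo $p$,

$$\begin{aligned}
A_1&=\{y\in P+S(F):y\equiv r_1\},\\
A_2&=\{y\in S(F'):y\equiv r_2\},\\
A_3&=\{y\in S_j:y\equiv r_1+r_2\}.
\end{aligned}$$

We search for $y_i\in A_i$ with $y_1+y_2=y_3$. Since $F$ and $F'$ partition $(j,m]$, any such triple yields a solution.

*A triple exists with probability $\gtrsim1$.* Consider the sets

$$G_1=\{w(x^1)-t^*+w(u|_F):u\in C(x^2)\},\qquad G_2=\{w(u|_{F'}):u\in C(x^2)\}.$$

The cube $C(x^2)$ is the product of its restrictions to $F$ and $F'$. Hence Lemma 5(a) gives $|G_1|,|G_2|\ge M$, and (8) gives $G_1+G_2\subseteq S_j$. Now apply Lemma 7(a).

*Computing the lists.* By Lemma 7(b), (9), (11) and (12), the list $A_1$ takes expected time

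$$\lesssim B+E^{0.322+0.592-0.089}=B+E^{0.825}\lesssim B.$$

For $A_2$ and $A_3$, let $G$ be $F'$ or $(j,m]$, respectively. Put $j'=\min\{m,\lceil5L/16\rceil\}\ge j$ and write

$$S(G)=S(G\cap(j,j'])+S(G\cap(j',m]).$$

The first summand has size at most $2^{j'-j}\lesssim E^{0.0885}$. The second has size at most $|S_{j'}|$, which is $1$ if $j'=m$, and is otherwise $\lesssim E/2^{j'/2}\le B$ by (3). So Lemma 7(b) and (9) give expected time $\lesssim B+E^{0.0885}B/M\lesssim B$.

*Finding a triple.* All elements of the three lists have absolute value $\lesssim b_{j+1}$. This follows from viability and from $H\lesssim b_{j+1}$. Subtract $r_1$, $r_2$ and $r_1+r_2$ from the respective lists and divide by $p$. This preserves the equation $y_1+y_2=y_3$. By (9) and (10), the resulting integers have absolute value

$$\lesssim1+b_{j+1}/M\lesssim E^{0.84325}\le B.$$

One convolution by the fast Fourier transform computes the sumset of the first two reduced lists in time $\lesssim B$. We intersect it with the third list to find $y_3$, and then recover $y_1$ and $y_2$ by scanning the first list. □

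Lemmas 8, 9 and 10 cover all cases. By Markov's inequality, the applicable procedure still succeeds with probability $\gtrsim1$ if it is stopped after $CL^CB$ steps, for a large enough constant $C$. We impose this limit on every procedure and every choice of parameters, and we check any vector returned. Repeating a polylogarithmic number of times raises the success probability to $1/2$. This proves Theorem 2.

## 3 FPTAS

By decreasing $\epsilon$ by at most a constant factor, we may assume that $1/\epsilon$ is an integer larger than a suitable absolute constant. Put

$$\Lambda=\lceil\log(1/\epsilon)\rceil,\qquad E=\Lambda^2/\epsilon.$$

Algorithm 3 tests a target ratio $1+\rho$, where $\epsilon\le\rho\le1$. It uses $R=1/\rho$, so that $H=\rho E\ge\Lambda^2$.

**Algorithm 3** Test($\rho$)

```
for q = 2, ..., n do
    Let b_1, ..., b_m be the numbers E·a_i/a_q for i = q−1, q−2, ...,
        taken as long as they are at least 1.
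    for each λ in {1 + iρ/Λ² : i = 0, ..., Λ²} and each g in {E, −λE} do
        Let J be the set of integers t with −H/4 ≤ g + t ≤ Λ²/8.
        Run an algorithm of Theorem 2.
        if it returns a solution x then
            Put the elements with x_i = 1 in X and those with x_i = −1 in Y.
            Put q in X if g = E, and in Y otherwise.
            if (X, Y) is a pair of ratio ≤ 1 + ρ + ε then return (X, Y)
return "fail"
```

The promise (1) may be false for some values of $q$. We therefore abandon any construction of an instance, and any call, that exceeds the time bound valid under the promise. The test then takes time $n\,\epsilon^{-c}\Lambda^{O(1)}$, where $c$ is $c_0$ or $27/32$ according to the algorithm used.

**Lemma 11.** *If $\mathrm{OPT}\le1+\rho$, then Test($\rho$) returns a pair. It does so always in the deterministic version, and with probability at least $1/2$ in the randomized version.*

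*Proof.* Let $q$ be the smallest index such that $[q]$ contains a pair of ratio at most $1+\rho$. We may assume that the test reaches iteration $q$. Scale the input so that $a_q=E$, and write $a(X)=\sum_{i\in X}a_i$.

*The promise holds.* Let $U,V\subseteq[q-1]$ be disjoint and not both empty, with $a(U)\ge a(V)$. By the choice of $q$ we have $a(V)<a(U)/(1+\rho)$, and this also holds when $V$ is empty. Hence

$$a(U)-a(V)\ge\frac\rho2\,a(U)\ge\frac1{2R}\max_{i\in U\cup V}a_i. \tag{13}$$

This gives (1), and so $m=O(\Lambda)$.

*Rounding costs little.* Suppose that $s$ of the numbers $a_1,\dots,a_{q-1}$ lie in an interval $[y,2y)$. By (13), their subset sums are at least $y/(2R)$ apart. So $2^s\le4sR+1$ and $s=O(\Lambda)$. Summing over dyadic intervals shows that the discarded numbers, those below $1$, total $O(\Lambda)$.

Now take disjoint $X,Y\subseteq[q]$ with $q\in X\cup Y$. Let $g$ and $x$ encode them as in Algorithm 3, ignoring the discarded numbers. Each retained number contributes a rounding error below $2$, so

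$$\big|\,g+w(x)-\big(a(X)-\lambda a(Y)\big)\big|=O(\Lambda). \tag{14}$$

*Some call has a solution.* Take a pair $X,Y\subseteq[q]$ with $1\le a(X)/a(Y)\le1+\rho$. It contains $q$, and $a(Y)=O(\Lambda E)$. Let $\lambda$ be the smallest grid value that is at least $a(X)/a(Y)$. Then

$$0\le\lambda a(Y)-a(X)\le\frac\rho{\Lambda^2}\,a(Y)=O(H/\Lambda).$$

Since $H\ge\Lambda^2$ and $\Lambda$ is large, (14) gives $w(x)\in J$.

*Every solution is accepted.* Let $X,Y$ be built from any solution returned in iteration $q$. Then $\max\{a(X),a(Y)\}\ge E$, and (14) gives

$$-\rho E/2\le a(X)-\lambda a(Y)\le\epsilon E/4.$$

If $a(Y)\ge a(X)$, the left inequality gives $a(X)\ge(1-\rho/2)a(Y)$, so the ratio is at most $1+\rho$. If $a(X)>a(Y)$, the right inequality gives $\lambda a(Y)\ge(1-\epsilon/4)a(X)$, so the ratio is at most $\lambda(1+\epsilon/2)\le1+\rho+\epsilon$. In both cases the two sets are nonempty. □

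Large optimal ratios need no search; a stronger statement appears in [6].

**Lemma 12.** *If $\mathrm{OPT}>2$, then $(\{q\},[q-1])$ is an optimal pair for some $q$.*

*Proof.* Let $q$ be the largest index in an optimal pair. Suppose that $a_1+\dots+a_{q-1}\ge a_q$. The shortest initial segment with sum at least $a_q$ then has sum below $2a_q$, which contradicts $\mathrm{OPT}>2$. So $a_q>a_1+\dots+a_{q-1}$, and no pair with largest index $q$ is better than $(\{q\},[q-1])$. □

*Proof of Theorem 1.* Run Test($1$). If it fails, then $\mathrm{OPT}>2$, and we find an optimal pair in $O(n)$ time by Lemma 12.

Otherwise, perform a binary search over the multiples of $\epsilon$, starting with $\rho_-=0$ and $\rho_+=1$. A successful test lowers $\rho_+$ to the tested value, and a failed test raises $\rho_-$ to it. By Lemma 11, $\mathrm{OPT}\ge1+\rho_-$ throughout, and we always hold a pair of ratio at most $1+\rho_++\epsilon$. After $O(\Lambda)$ tests we have $\rho_+=\rho_-+\epsilon$. Our pair then has ratio at most

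$$1+\rho_-+2\epsilon\le(1+2\epsilon)\mathrm{OPT}.$$

In the randomized version, repeat each test $O(\Lambda)$ times, so that with probability at least $2/3$ no test fails wrongly. The total time is $n\,\epsilon^{-c}\Lambda^{O(1)}$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

## 4 Conclusion

We have reduced the exponent of $1/\epsilon$ for the subset-sums ratio problem from $0.9386$ to $0.8655$ deterministically and to $0.844$ with randomization, keeping the dependence on $n$ linear. We do not claim that either exponent is optimal. One place to look for a further gain is the square root in Lemma 6, which comes from bounding (4) for the worst partition although the partition is random. It would also be useful to derandomize Lemmas 9 and 10. Bringmann's questions [6] about the optimal exponent, and about a running time of the form $\tilde O(n+\mathrm{poly}(1/\epsilon))$, are not settled here.
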